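# Induced Width Replaces the Number of Agents in Gap-Dependent Regret Bounds for Coordination Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-agent multi-armed bandit, a team repeatedly selects a joint action and observes local rewards that factor over a coordination graph. The regret bound of Bargiacchi et al. (2018) contains the logarithm of the number of joint actions, which is linear in the number of agents $m$. Later bounds also grow at least linearly in $m$, even on a chain. We propose an algorithm that uses a lower bound on the optimality gap to remove this growth. When the gap is known up to a constant factor, $m$ is replaced by $w\log^2 m$ on every graph of induced width $w$, and by $\sqrt m$ on every planar graph. A single theorem covers every quality of the lower bound, including none. The planar term is optimal up to a constant factor, and the dependence on $w$ is optimal up to polylogarithmic factors on every connected graph, for worst-case reward ranges.

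## 1. Introduction

Large cooperative systems are often loosely coupled: the team reward is a sum of local rewards, each depending on a few agents. When the mean rewards are known, variable elimination finds the best joint action at a cost governed by the *induced width* of the coordination graph. One would like the same parameter to govern the cost of learning these rewards.

Consider a long row of wind turbines, each affecting only the next one. Planning for the row is easy at any length. A learner, however, must compare exponentially many joint actions using noisy estimates, and the one that looks best has collected favourable noise along the entire row. Existing guarantees pay for this with a regret per turbine that grows with the length of the row.

Bargiacchi et al. (2018) formalized such problems as multi-agent multi-armed bandits (MAMABs). Their main theorem bounds the regret of their algorithm MAUCE by

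$$\frac{2N\sum_e r_e^2\,(\log T+\log A)}{\Delta^2}+\log T+1. \tag{1}$$

Here $A$ counts joint actions, $N$ counts local joint actions, $r_e$ is the range of the $e$-th local reward, and $\Delta$ is the smallest gap.

In this paper we replace $\log A$ by a quantity determined by the separators of the graph. Our algorithm, *multi-agent response-rule elimination* (MARRE, Section 4), receives a number $\eta\in[0,\Delta]$. Any local departure from the optimal joint action costs at least $\eta$, and the costs of non-interacting departures add up. Estimates with total error $\epsilon$ can therefore mislead the learner in only $O(\epsilon/\eta)$ non-interacting places. On a graph with small separators, this confines the optimal joint action to a short list.

We prove the regret bound in Section 5. The table compares it with earlier bounds, up to constants. It assumes $\rho=\Theta(m)$ groups with range $1/\rho$ each, bounded group sizes and action sets, and $\delta=\rho\Delta\le1$.

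| Algorithm | Regret |
|---|---|
| MAUCE (Bargiacchi et al., 2018) | $m^2(\log T+m)/\delta^2$ |
| CombUCB1 (Kveton et al., 2015) | $m\log T/\delta$ |
| RegretMED (Wagenmaker et al., 2021) | $(\log T+m\log^2(m/\delta))/\delta$ |
| MARRE, $\eta=0$, any graph | $(\log T+m)/\delta$ |
| MARRE, $\eta=\Theta(\Delta)$, planar graph | $(\log T+\sqrt m)/\delta$ |
| MARRE, $\eta=\Theta(\Delta)$, induced width $w\ge1$ | $(\log T+w\log^2m)/\delta$ |

The last two rows use information that the earlier algorithms do not ask for. Section 6 shows that such information is needed, and that both structural terms are optimal or nearly so.

## 2. Related Work

For MAMABs, Verstraeten et al. (2020) bound the Bayesian regret of multi-agent Thompson sampling. Jin et al. (2024) give frequentist bounds, which contain a factor exponential in the number of groups. Amin et al. (2011) use bounded treewidth to make bandits with graphical payoffs tractable, and Jamshidi et al. (2025) give graph-dependent bounds under network interference.

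A MAMAB is a combinatorial semi-bandit, and the strongest earlier guarantees come from that literature. Combes et al. (2015), Degenne & Perchet (2016), Perrault et al. (2020) and Zhang & Combes (2024) use independence of the local rewards to reduce the coefficient of $\log T$. Their remaining terms are polynomial in $m$. Closest to our work, Wagenmaker et al. (2021) obtain the optimal order of this coefficient by experimental design and replace the union bound by a Gaussian width. That term is still of order $m$ on a chain, in the units of the table. Prior knowledge of a lower bound on the gap was studied for a single agent by Bubeck et al. (2013), who show that it does not by itself remove the $\log T$ term.

We borrow several tools. Phased elimination with an optimal design is standard (Lattimore & Szepesvári, 2020), and for $\eta=0$ MARRE is a variant of it. Our design step adapts the local search for proportional approval voting (Aziz et al., 2018). As in offline reinforcement learning (Jin et al., 2021), pessimistic estimates let us require good coverage of the optimal action only. Pseudo-trees are due to Freuder & Quinn (1985). The new ingredient is the update of a response rule, together with the proof that it keeps the optimal joint action in a short list.

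## 3. Background

**Definition 1.** A *MAMAB* has $m$ agents, where agent $i$ has $A_i\ge2$ actions. The set $\mathcal A$ of joint actions has size $A=\prod_iA_i$. There are $\rho$ nonempty groups $\mathcal D^e$ of agents. When $\mathbf a\in\mathcal A$ is played, each group yields an observed reward in $[0,r_e]$, whose law depends only on the restriction $\mathbf a^e$ of $\mathbf a$ to $\mathcal D^e$. Given the joint actions played, rewards are drawn independently across groups and rounds. The groups and ranges are known.

Independence across groups is also used in the proof of (1).

A *local joint action* is a pair $j=(e,\mathbf a^e)$, with mean $\mu_j$ and range $r_j=r_e$. We write $j\in\mathbf a$ for the $\rho$ local joint actions used by $\mathbf a$. For any numbers $(x_j)$, let $x(\mathbf a)=\sum_{j\in\mathbf a}x_j$. There are $N$ local joint actions, and we set

$$W=\sum_jr_j^2,\qquad U=\sum_jr_j .$$

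As in (1), the maximizer $\mathbf a_*$ of $\mu$ is unique. Let $\Delta(\mathbf a)=\mu(\mathbf a_*)-\mu(\mathbf a)$. The *gap* is $\Delta=\min_{\mathbf a\ne\mathbf a_*}\Delta(\mathbf a)$, and the regret is $R_T=\mathbb E\sum_{t=1}^T\Delta(\mathbf a_t)$. Until Section 6 we normalize $\sum_er_e=1$, so that $\Delta(\mathbf a)\le1\le U$. The letters $C$ and $c$ denote positive universal constants.

Two agents are adjacent in the *coordination graph* if they share a group. Its *induced width* is the smallest width of an elimination order, that is, its treewidth.

**Definition 2.** A *pseudo-tree* is a rooted tree on the agents in which, of any two adjacent agents, one is an ancestor of the other. Let $P_i$ be the set of strict ancestors of $i$, and let $S_i$ be the subtree of $i$, including $i$. The *root path* of $i$ is $P_i\cup\{i\}$. An *antichain* is a set of agents none of which is a strict ancestor of another.

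Let $E_i$ be the set of groups that meet $S_i$, and let $x^{(i)}(\mathbf a)$ be the part of $x(\mathbf a)$ contributed by $E_i$. Every group in $E_i$ is contained in $P_i\cup S_i$. As $i$ ranges over an antichain, the sets $E_i$ are disjoint.

**Definition 3.** For $q\in(0,\infty]$, a *$q$-pattern* is an assignment of actions to a union of at most $\lceil q\rceil$ root paths. The empty assignment is included. Let $\phi(q)$ be the logarithm of the number of $q$-patterns, and let

$$\Psi(q)=\sum_{s\ge0}2^{-s}\phi(2^sq).$$

The function $\phi$ is nondecreasing, and it is constant for $q\ge m$. For an integer $t\ge1$, every $tq$-pattern is a union of $t$ many $q$-patterns. There are at most $\prod_i(A_i+1)\le A^2$ patterns in all. Hence

$$\phi(tq)\le t\,\phi(q),\qquad \Psi(q)\le4\log A. \tag{2}$$

## 4. Multi-Agent Response-Rule Elimination

A *response rule* $\pi$ gives each agent $i$ a recommended action $\pi_i(\mathbf y)$ for every assignment $\mathbf y$ to $P_i$. Agent $i$ *deviates* in $\mathbf a$ if $a_i\ne\pi_i(\mathbf a_{P_i})$. It is a *lowest deviator* if, in addition, no other agent of $S_i$ deviates.

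The lowest deviators form an antichain. Let $D^\pi(\mathbf a)$ be their number, and let $D_i^\pi(\mathbf a)$ be the number that lie in $S_i$. The latter depends only on the actions of $P_i\cup S_i$.

Every deviator lies on the root path of a lowest deviator. Given the actions on these paths, all other actions can be recovered from $\pi$, from the root downwards. Therefore

$$\bigl|\{\mathbf a: D^\pi(\mathbf a)\le q\}\bigr|\le e^{\phi(q)}. \tag{3}$$

MARRE works in phases, each with fresh data and a parameter $\lambda>0$. Suppose that $j$ is played $n_j$ times in a phase, with sample mean $\hat\mu_j$. Define a pessimistic estimate and a width function by

$$\theta_j=\begin{cases}\hat\mu_j-\dfrac{\lambda r_j^2}{8n_j},&n_j\ge1,\\ 0,&n_j=0,\end{cases}
\qquad
b_j(t)=\begin{cases}\dfrac{\lambda r_j^2}{4t},&t\ge1,\\ r_j,&t=0,\end{cases}$$

and write $b_j=b_j(n_j)$.

**Algorithm 1 (MARRE).** The inputs are a pseudo-tree, a horizon $T$ and a number $\eta\ge0$. Let $L=2\log(2T)$ and $\mathcal C_0=\mathcal A$, and let $\pi^0$ be any response rule. For $\ell=0,1,\dots$, until $T$ rounds have been played:

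1. Set
$$\epsilon_\ell=2^{-\ell},\quad q_\ell=\frac{24\epsilon_\ell}{\eta},\quad \lambda_\ell=\frac{L+\phi(q_\ell)}{\epsilon_\ell},\quad \Lambda_\ell=\lambda_\ell W+U,$$
where $q_\ell=\infty$ if $\eta=0$. Use $\lambda=\lambda_\ell$ in this phase.
2. Fix $\lceil3\Lambda_\ell/\epsilon_\ell\rceil$ members of $\mathcal C_\ell$, with repetitions allowed, whose counts give $b(\mathbf a)\le\epsilon_\ell$ for all $\mathbf a\in\mathcal C_\ell$ (Lemma 1). Play them and compute $\theta$.
3. Form the list $\mathcal L_\ell=\{\mathbf a\in\mathcal A:D^{\pi^\ell}(\mathbf a)\le q_\ell\}$, and set
$$\mathcal C_{\ell+1}=\Bigl\{\mathbf a\in\mathcal L_\ell:\ \theta(\mathbf a)\ge\max_{\mathbf a'\in\mathcal L_\ell}\theta(\mathbf a')-3\epsilon_\ell\Bigr\}.$$
4. For each agent $i$ and each assignment $\mathbf y$ to $P_i$, choose an assignment $\mathbf x$ to $S_i$ that maximizes
$$\theta^{(i)}(\mathbf y,\mathbf x)-\frac\eta6\,D_i^{\pi^\ell}(\mathbf y,\mathbf x), \tag{4}$$
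and set $\pi_i^{\ell+1}(\mathbf y)=x_i$.

The list contains the joint action without deviators, so $\mathcal C_{\ell+1}$ is never empty. The penalty in (4) prevents the new rule from fitting noise in many places at once.

### 4.1. Computing the Design and the Maximizers

**Lemma 1.** Let $\mathcal C\subseteq\mathcal A$ be nonempty, let $n\ge1$, and let $\Lambda=\lambda W+U$. There are $n$ members of $\mathcal C$, with repetitions allowed, whose counts give $b(\mathbf a)\le3\Lambda/n$ for every $\mathbf a\in\mathcal C$.

*Proof.* For $t\ge1$ we have $t\,b_j(t-1)\le\lambda r_j^2+r_j$. For any $n$ members, the potential $\Phi=\sum_j\sum_{t=0}^{n_j-1}b_j(t)$ therefore lies in $[0,\Lambda(1+\log n)]$.

Start from any $n$ members. Round each $b_j$ down to a multiple of the unit $\Lambda/(\rho n)$. If some $\mathbf a\in\mathcal C$ has rounded width at least $2\rho$ units, add it. This raises $\Phi$ by at least $2\Lambda/n$.

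Let $n_j'$ be the new counts. Summed over the $n+1$ members, the decreases in $\Phi$ caused by deleting that member total $\sum_{j:n_j'\ge1}n_j'b_j(n_j'-1)\le\Lambda$. Delete the member with the smallest decrease. The whole exchange raises $\Phi$ by at least $\Lambda/n$.

After at most $n(1+\log n)$ exchanges, every $\mathbf a\in\mathcal C$ has rounded width below $2\rho$ units. Its true width is then below $3\rho$ units. ∎

All searches in MARRE can be done by dynamic programming. Assign each group to its lowest member. For each $i$ and each assignment to $P_i$, tabulate the largest value of $\theta^{(i)}$ for every value of $D_i^\pi$ and every rounded width, capped at $2\rho$ units. Values and widths add over the children of $i$ and the groups assigned to $i$. The count $D_i^\pi$ is the sum of the children's counts, except that it is 1 when this sum is 0 and $i$ deviates.

These tables solve steps 3 and 4. Built with the previous phase's $\theta$ and $\pi$, they also solve the search in Lemma 1. The same kind of recursion counts patterns, which gives $\phi$. MARRE thus needs a number of arithmetic operations polynomial in $N$, $T$ and $e^{\phi(1)}$.

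## 5. Width-Dependent Regret Bound

**Theorem 1.** For every MAMAB, every pseudo-tree, every $T\ge1$ and every $\eta\in[0,\Delta]$, MARRE satisfies

$$R_T\le C\,\frac{W\bigl(\log(2T)+\Psi(\kappa)\bigr)}{\Delta}+C\,U\log(2N),\qquad\text{where }\kappa=\frac\Delta\eta\in[1,\infty].$$

*Proof.* For the analysis, let the last phase run to completion. Call phase $\ell$ *sound* if

$$\mathbf a_*\in\mathcal C_\ell,\qquad D^{\pi^\ell}(\mathbf a_*)\le q_\ell,\qquad \Delta(\mathbf a)\le12\epsilon_\ell\ \text{ for all }\mathbf a\in\mathcal C_\ell .$$

Phase 0 is sound. Only the middle condition needs an argument. Changing the action of agent $i$ in $\mathbf a_*$ affects only groups in $E_i$, so $\eta\le\Delta\le\sum_{e\in E_i}r_e$. Summing over the antichain of lowest deviators gives $\eta D^{\pi^0}(\mathbf a_*)\le1$.

We next show that a sound phase is followed by a sound phase with conditional probability at least $1-T^{-2}$. Condition on the history before a sound phase $\ell$, and drop the index $\ell$. The rule $\pi$, the list and the counts are now fixed, and $b(\mathbf a_*)\le\epsilon$.

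Hoeffding's lemma gives

$$\mathbb E\,e^{\lambda(\theta_j-\mu_j)}\le1,\qquad \mathbb E\,e^{\lambda(\mu_j-\theta_j-b_j)}\le1 .$$

Both inequalities are trivial when $n_j=0$. The $\theta_j$ are independent. For any fixed set $J$ of local joint actions and any $x>0$, Markov's inequality therefore yields

$$P\Bigl(\sum_{j\in J}(\theta_j-\mu_j)>x\epsilon\Bigr)\le e^{-x(L+\phi(q))},\qquad
P\Bigl(\sum_{j\in J}(\mu_j-\theta_j-b_j)>x\epsilon\Bigr)\le e^{-x(L+\phi(q))}. \tag{5}$$

*The new candidate set.* By (3) and (5), with probability at least $1-2e^{-L}$,

$$\theta(\mathbf a)\le\mu(\mathbf a)+\epsilon\ \text{ for all }\mathbf a\in\mathcal L,\qquad \theta(\mathbf a_*)\ge\mu(\mathbf a_*)-2\epsilon .$$

Since $\mathbf a_*\in\mathcal L$, this implies $\mathbf a_*\in\mathcal C_{\ell+1}$. Every $\mathbf a\in\mathcal C_{\ell+1}$ then satisfies

$$\mu(\mathbf a)\ge\theta(\mathbf a)-\epsilon\ge\theta(\mathbf a_*)-4\epsilon\ge\mu(\mathbf a_*)-6\epsilon .$$

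This gives the first and third conditions for phase $\ell+1$. The middle condition is vacuous if $\eta=0$, so we assume $\eta>0$ while proving it.

*A uniform bound for local modifications.* A *modification* is a pair $(I,\mathbf a)$, where $I$ is a nonempty antichain and $\mathbf a$ agrees with $\mathbf a_*$ outside $S_I=\bigcup_{i\in I}S_i$. Its *size* is

$$\sigma(I,\mathbf a)=|I|+\sum_{i\in I}D_i^\pi(\mathbf a).$$

A modification of size at most $tq$ is determined by two $tq$-patterns. The first is $\mathbf a_*$ restricted to the root paths of $I$. The lowest agents of this pattern are exactly $I$. The second is $\mathbf a$ restricted to the root paths of its lowest deviators in $S_I$. All remaining agents of $S_I$ follow $\pi$, and all agents outside $S_I$ follow $\mathbf a_*$. By (2), for each integer $t\ge1$ there are at most $e^{2t\phi(q)}$ such modifications.

Define

$$X(I,\mathbf a)=\sum_{i\in I}(\theta-\mu)^{(i)}(\mathbf a),\qquad Y(I)=\sum_{i\in I}(\mu-\theta-b)^{(i)}(\mathbf a_*).$$

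The sets $E_i$ with $i\in I$ are disjoint, so each of these is a sum over distinct local joint actions. Apply (5) with $x=2t$ to all modifications of size at most $tq$, for every $t\ge1$. The total failure probability is at most $2\sum_{t\ge1}e^{-2tL}\le2e^{-L}$. Outside this event, taking $t=\lceil\sigma/q\rceil$ shows that every modification satisfies

$$X(I,\mathbf a)+Y(I)\le4\epsilon\Bigl(1+\frac{\sigma(I,\mathbf a)}q\Bigr)=4\epsilon+\frac\eta6\,\sigma(I,\mathbf a). \tag{6}$$

*The new response rule.* Let $I$ be the set of lowest deviators of $\mathbf a_*$ with respect to $\pi^{\ell+1}$. We must show that $|I|\le q/2$, and we may assume that $I$ is nonempty.

For $i\in I$, let $\mathbf x^i$ be the maximizer of (4) chosen for $\mathbf y=(\mathbf a_*)_{P_i}$. Obtain $\mathbf a$ from $\mathbf a_*$ by substituting $\mathbf x^i$ on $S_i$ for all $i\in I$. Since $I$ is an antichain, $\mathbf a$ still agrees with $\mathbf a_*$ on each $P_i$.

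Each $i\in I$ deviates from the new rule in $\mathbf a_*$, so $\mathbf x^i$ differs from $\mathbf a_*$ at agent $i$. Substituting $\mathbf x^i$ alone thus gives a suboptimal joint action, and

$$\mu^{(i)}(\mathbf a_*)-\mu^{(i)}(\mathbf a)\ge\eta .$$

On the other hand, $\mathbf x^i$ maximizes (4), so

$$\theta^{(i)}(\mathbf a_*)-\theta^{(i)}(\mathbf a)\le\frac\eta6\bigl(D_i^\pi(\mathbf a_*)-D_i^\pi(\mathbf a)\bigr).$$

We sum over $I$ and apply (6). The terms $D_i^\pi(\mathbf a)$ cancel, which leaves

$$\begin{aligned}
\eta|I|&\le X(I,\mathbf a)+Y(I)+\sum_{i\in I}b^{(i)}(\mathbf a_*)+\sum_{i\in I}\bigl(\theta^{(i)}(\mathbf a_*)-\theta^{(i)}(\mathbf a)\bigr)\\
&\le4\epsilon+\frac\eta6|I|+b(\mathbf a_*)+\frac\eta6D^\pi(\mathbf a_*)\\
&\le9\epsilon+\frac\eta6|I| .
\end{aligned}$$

The last line uses $b(\mathbf a_*)\le\epsilon$ and $D^\pi(\mathbf a_*)\le24\epsilon/\eta$. Hence $|I|\le10.8\,\epsilon/\eta\le q/2$. Phase $\ell+1$ is therefore sound except with probability $4e^{-L}=T^{-2}$.

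*Summing over phases.* At most $T$ phases begin, so all of them are sound with probability at least $1-1/T$. The complementary event contributes at most 1 to $R_T$.

A sound phase has at most $4\Lambda_\ell/\epsilon_\ell$ rounds and costs at most $48\Lambda_\ell$. It costs nothing if $12\epsilon_\ell<\Delta$. Let $\ell^*$ be the largest index with $12\epsilon_{\ell^*}\ge\Delta$. For $\ell=\ell^*-s$ we have $2^s\Delta/12\le\epsilon_\ell<2^s\Delta/6$. Thus $q_\ell\le4\cdot2^s\kappa$, and (2) gives

$$\sum_{\ell\le\ell^*}\lambda_\ell\le\frac{12}\Delta\sum_{s\ge0}2^{-s}\bigl(L+4\phi(2^s\kappa)\bigr)=\frac{24L+48\Psi(\kappa)}\Delta .$$

By Cauchy–Schwarz, $U\le U^2\le NW$. Since $\lambda_\ell\ge2^\ell$, we have $U\le\lambda_\ell W$ whenever $2^\ell\ge N$. Consequently

$$R_T\le96\,W\sum_{\ell\le\ell^*}\lambda_\ell+48\,U\log_2(2N)+1,$$

which proves the theorem. ∎

We have $W\le N\sum_er_e^2$ and $\Psi\le4\log A$. So even for $\eta=0$, the first term of Theorem 1 is at most $C\Delta$ times the first term of (1). With equal ranges this factor is $C\Delta/\rho$. The second term depends on neither $T$ nor $\Delta$.

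To bound $\Psi$, we build the pseudo-tree by recursive separation (see Bodlaender et al., 1995). The whole graph is the first *piece*. In each piece we choose a nonempty separator and arrange it as a path. The components that remain become pieces, and their trees are attached below that path.

In the corollaries, every agent has at most $k$ actions. The *equal-range setting* means that, in addition, $|\mathcal D^e|\le d$ and $r_e=1/\rho$ for all $e$. In that setting we put $\delta=\rho\Delta$, so that $W/\Delta\le k^d/\delta$ and $U\le k^d$.

**Corollary 1.** Suppose that the induced width is $w$, and let $H=(w+1)\log k\,\log^2(2m)$. There is a pseudo-tree with $\Psi(\kappa)\le C\kappa H$ for all $\kappa\ge1$. In the equal-range setting, for $0<\eta\le\Delta$,

$$R_T\le Ck^d\left(\frac{\log(2T)+\kappa H}{\delta}+\log(2N)\right).$$

*Proof.* Every piece has treewidth at most $w$. It therefore has a separator of at most $w+1$ agents that leaves components of at most half its size (Bodlaender et al., 1995). Root paths then contain at most $h=(w+1)\log_2(2m)$ agents, so $\phi(1)\le\log(1+mk^h)\le Ch\log k$.

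Also, $\phi(2^s\kappa)\le\min\{2^s\lceil\kappa\rceil,m\}\,\phi(1)$. Summing over $s$ gives $\Psi(\kappa)\le(\lceil\kappa\rceil\log_2(2m)+2)\,\phi(1)$. ∎

For fixed $w$ and $k$, the quantity $e^{\phi(1)}$ is polynomial in $m$, and MARRE runs in polynomial time.

**Corollary 2.** If the coordination graph is planar, there is a pseudo-tree with $\Psi(\kappa)\le C\sqrt{\kappa m}\log k$ for all $\kappa\ge1$. In the equal-range setting, for $0<\eta\le\Delta$,

$$R_T\le Ck^d\left(\frac{\log(2T)+\sqrt{\kappa m}\,\log k}{\delta}+\log(2N)\right).$$

*Proof.* A planar piece with $n$ agents has a separator of at most $\sqrt{8n}$ agents that leaves components of size at most $2n/3$ (Lipton & Tarjan, 1979). The pieces with size in $(m(2/3)^{t+1},m(2/3)^t]$ are therefore disjoint, and there are at most $(3/2)^{t+1}$ of them.

The root path of $i$ lies in the separators of the pieces that contain $i$. For an integer $1\le q\le m$, a union of $q$ root paths thus has at most

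$$\sum_{t\ge0}\min\{q,(3/2)^{t+1}\}\sqrt{8m(2/3)^t}\le C\sqrt{qm}$$

agents. The number of unions of at most $q$ root paths is at most $(em/q)^q\le e^{2\sqrt{qm}}$. Hence $\phi(q)\le C\sqrt{qm}\log k$ for all real $q\ge1$. The resulting bound on the series $\Psi(\kappa)$ is geometric. ∎

For a fixed $\delta$, polylogarithmic dependence on $m$ needs no knowledge of the gap. The price is a large constant that depends only on $\delta$.

**Corollary 3.** In the equal-range setting of Corollary 1, run MARRE with $\eta=1/(\rho\sqrt{\log(2T)})$. For every value of the gap,

$$R_T\le Ck^d\left(\frac{\log(2T)}\delta+\delta H^2+\log(2N)\right)+e^{1/\delta^2}.$$

*Proof.* If $\eta>\Delta$, then $R_T\le T\le e^{1/\delta^2}$. Otherwise Corollary 1 applies, with $\kappa H/\delta=H\sqrt{\log(2T)}\le\log(2T)/\delta+\delta H^2$. ∎

## 6. Lower Bounds

Both sides of Theorem 1 scale linearly with the rewards, so we now drop the normalization. The need for a $\log T$ term is classical, and we concentrate on $\Psi$. Both constructions use deterministic local rewards to make the agents spell out words of an error-correcting code. They apply already at horizons polynomial in $N$ and the inverse gap.

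### 6.1. Grids

**Theorem 2.** Consider the $\sqrt m\times\sqrt m$ grid with five actions per agent and a group of range 1 for every agent and every edge, so that $W=\Theta(m)$. Let $1\le\kappa\le cm/\log^2(2m)$, $0<\Delta_0\le1/2$ and $T\ge m^2/\Delta_0^2$. Every algorithm satisfies at least one of the following:

- $R_T\ge cW\sqrt{\kappa m}/\Delta_0$ on an instance with gap at least $\Delta_0$;
- $R_T\ge T\Delta_0/8$ on an instance with gap at least $\Delta_0/\kappa$.

*Proof.* Let $g=\lceil\sqrt{m/\kappa}\rceil$, and place $M=\lfloor\sqrt m/g\rfloor^2$ disjoint $g\times g$ blocks in the grid. Then $M\le\kappa$ and $Mg^2\ge m/4$. If $c$ is small enough, then $g$ exceeds any required constant and $Me^{-g/200}\le1/4$.

*The code.* At most $2^{0.47g}$ vectors in $\mathbb F_2^g$ have weight at most $g/10$. Call them light. Let $B$ be a uniformly random binary $\lfloor g/2\rfloor\times g$ matrix. By a union bound, with probability at least $1-3\cdot2^{-0.03g}>0$, its kernel $\mathcal K$ has no nonzero light vector and no nontrivial combination of its rows is light. Fix such a matrix.

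Its rows are independent, so $|\mathcal K|\,2^{0.47g}<2^g$. Some coset $\mathcal K'$ of $\mathcal K$ therefore has Hamming distance more than $g/10$ from $\mathcal K$. Since the row space has no nonzero light vector, any set of at most $g/10$ coordinates is uniformly distributed for a uniform element of $\mathcal K$, and likewise for $\mathcal K'$. This is the coset argument of Ozarow & Wyner (1984).

*The instances.* Each agent is either idle or active with two bits $(x,y)$. We impose the following constraints.

- Adjacent agents are both idle or both active.
- Active agents outside the blocks play $(0,0)$.
- Inside a block, horizontally adjacent active agents have the same $x$.
- In row $v$ and column $t$ of a block, active agents satisfy $y_{v,t}=y_{v-1,t}+B_{tv}x_{v,t}$, with $y_{0,t}=y_{g,t}=0$. Here $B$ is padded with zero rows.

An edge pays 1 if all constraints involving only its endpoints hold, and 0 otherwise. The joint actions that satisfy all constraints are the all-idle action and one action for each choice of codewords $x^1,\dots,x^M\in\mathcal K$.

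Let $\gamma=10\Delta_0/(Mg^2)\le40\Delta_0/m$. An instance is specified by $z^1,\dots,z^M\in\mathbb F_2^g$. The singleton group of an agent in row $v$ of block $\beta$ pays the constant $1/2+0.9\gamma$ if the agent is idle. Otherwise it pays a Bernoulli reward, with mean $1/2+\gamma$ if $x=z_v^\beta$ and mean $1/2-\gamma$ if not. Singleton groups outside the blocks pay 0.

Relative to the all-idle action, a choice of codewords gains

$$\Delta_0-2\gamma g\sum_\beta\operatorname{dist}(x^\beta,z^\beta).$$

Each block at distance more than $g/10$ subtracts at least $2\Delta_0/M$. A joint action that violates a constraint gains at most $\Delta_0-1\le-\Delta_0$.

Under the prior $P_0$, draw the $z^\beta$ independently and uniformly from $\mathcal K'$. The all-idle action is then optimal, and the gap is at least $\Delta_0$. Under $P_1$, draw them from $\mathcal K$ instead. The choice $x^\beta=z^\beta$ is then optimal, the gap is at least $\Delta_0/\kappa$, and the all-idle action loses $\Delta_0$.

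*Indistinguishability.* Let $n=\lfloor m^2/(6400^2g\Delta_0^2)\rfloor$. Let $\mathcal E$ be the event that at most $n$ of the $T$ rounds use a joint action other than all-idle. This event is determined by the algorithm's randomness and by the table of the first $n$ singleton rewards of every active action of every block agent.

Each bit $z_v^\beta$ governs $4ng$ entries of this table. Flipping the bit changes the law of each entry by a Kullback–Leibler divergence of at most $32\gamma^2$. By Pinsker's inequality, the two joint laws $Q_0,Q_1$ of these entries have total variation distance $p\le8\gamma\sqrt{ng}\le1/20$.

Write $Q_z=(1-p)Q+pQ_z'$ for probability measures $Q,Q_0',Q_1'$. The table can then be generated by revealing each bit independently with probability $p$ and using only the revealed bits. If at most $g/10$ bits are revealed in each block, they have the same law under both priors. Hoeffding's inequality gives

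$$|P_0(\mathcal E)-P_1(\mathcal E)|\le Me^{-g/200}\le1/4 .$$

If $P_0(\mathcal E)\le1/2$, the average regret under $P_0$ is at least $(n+1)\Delta_0/2\ge cW\sqrt{\kappa m}/\Delta_0$. Otherwise $P_1(\mathcal E)\ge1/4$, and the average regret under $P_1$ is at least $(T-n)\Delta_0/4\ge T\Delta_0/8$. ∎

An algorithm that avoids linear regret on all instances with gap at least $\eta=\Delta_0/\kappa$ must therefore pay the term $\sqrt{\kappa m}$ of Corollary 2. In the stated range, this term is optimal up to a constant, jointly in $m$ and in the quality of the prior information.

### 6.2. Arbitrary Graphs

**Theorem 3.** Consider any connected coordination graph of induced width $w\ge C$ in which every agent has $2^{10}$ actions and also forms a singleton group. There are ranges $r_e$ with the following property. For all $0<\Delta_0\le N^{-1/2}$ and $T\ge w^2/\Delta_0^2$, every algorithm has

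$$R_T\ge\frac{c\,W}{\Delta_0}\cdot\frac{w}{\log^Cw}$$

on some instance with gap at least $\Delta_0$.

We use four known results. The edge expansion of a graph is the minimum, over nonempty sets $S$ of at most half the vertices, of the number of edges leaving $S$ divided by $|S|$.

- **(a)** Let $h,r\ge2$. A graph of treewidth $w\ge Ch(r\log w)^C$, with $w\ge C$, contains $h$ disjoint paths and $r$ disjoint vertex sets, called clusters, as follows. Each path has a marked vertex in each cluster. Any two disjoint, equally large sets of marked vertices of a cluster can be matched by vertex-disjoint paths inside that cluster. This is part of the strong path-of-sets theorem (Chekuri & Chuzhoy, 2015; 2016).
- **(b)** For even $h$, there is a randomized adaptive choice of $O(\log^2h)$ bisections of an $h$-element set with the following property. Whichever perfect matchings across them are returned, their union has edge expansion at least $c$ with positive probability (Khandekar et al., 2009).
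- **(c)** An $h$-vertex graph with edge expansion at least $\xi\in(0,1)$ and maximum degree at most $r$ contains as a minor every graph with at most $c(\xi/r)^Ch/\log h$ vertices and edges (Chuzhoy & Nimavat, 2019).
- **(d)** There is $\alpha\in(0,1)$ such that, for every large multiple $g$ of 6, some binary code of length $g$ and minimum distance at least $\alpha g$ is defined by $g/2$ parity checks on six bits each (Gallager, 1963).

*Proof of Theorem 3.* We first embed an expander, following Chekuri & Chuzhoy (2015). Apply (a) with $r=\Theta(\log^2w)$ and an even $h\ge w/\log^Cw$. Play the game in (b) on the $h$ paths, answering each bisection with connecting paths in a fresh cluster. After parallel edges are merged, we obtain a graph $G'$ on the $h$ paths with degree at most $r$ and edge expansion at least $c/r$.

Join each connecting path to one of the two original paths at its ends. Each vertex of $G'$ is now represented by a connected set of agents. Adjacent vertices have intersecting sets, and each agent lies in at most two sets.

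Take the code in (d), and form the bipartite graph that joins each check to its six bits. By (c), this graph is a minor of $G'$ for some $g$ with $w/\log^Cw\le g\le w$. Taking unions gives a connected set $V_v$ of agents for each bit or check $v$. Again, adjacent vertices have intersecting sets, and each agent lies in at most two sets.

An agent's action encodes one label for each set that contains it. A bit has 2 possible labels. A check has 32, namely the even-parity strings of length six. We impose the following constraints.

- Actions that are not needed for this encoding are forbidden.
- Adjacent agents in $V_v$ agree on the label of $v$.
- An agent that holds both a check and one of its bits gives them consistent labels.

The joint actions that satisfy all constraints correspond bijectively to codewords. Each group with at least two agents has range $N^{-1/2}$. It pays this amount if all constraints among its members hold, and 0 otherwise. Since the graph is connected, every constraint is enforced by some such group.

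Choose a representative agent in $V_v$ for each bit $v$. The singleton groups of representatives have range 1. All other singleton groups have range $N^{-1/2}$ and pay 0. Thus $W\le2^{10}g+1$.

Draw a codeword $z$ uniformly, and let $\gamma=\Delta_0/(\alpha g)$. A representative receives a Bernoulli reward with mean $1/2+u\gamma$, where $u\le2$ counts the bits that it represents and labels as in $z$. The joint action that encodes $z$ is optimal. Every other codeword loses at least $\gamma\alpha g=\Delta_0$, and every violation loses at least $N^{-1/2}\ge\Delta_0$.

Relative to the instance with $\gamma=0$, one round has Kullback–Leibler divergence at most $16g\gamma^2$. There are at least $2^{g/2}$ codewords. By Fano's inequality, the action in round $t+1$ is optimal with probability at most

$$\frac{16tg\gamma^2+\log2}{(g/2)\log2}.$$

This is at most $1/2$ for $t\le1/(200\gamma^2)$. Since $T\ge1/(200\gamma^2)$, the average regret is at least

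$$\frac{\Delta_0}{400\gamma^2}=\frac{\alpha^2g^2}{400\Delta_0}\ge\frac{cWg}{\Delta_0}.\qquad∎$$

On each such graph, when the gap is known, the best replacement for $\log A$ that is valid for all ranges is therefore the induced width, up to factors polylogarithmic in $N$.

## 7. Conclusion

Given a constant-factor lower bound on the gap, the separators of a coordination graph control the cost of learning to coordinate, as they do the cost of planning. For bounded action sets, the term linear in the number of agents becomes $O(w\log^2m)$ for induced width $w$ and $O(\sqrt m)$ for planar graphs. The planar term is tight up to a constant, and the width term is tight up to polylogarithmic factors.

MARRE takes the horizon as an input, its constants are large, and we have not tested it empirically. We do not know whether the factor $\log^2m$ in Corollary 1 can be removed. A matching lower bound for every individual choice of ranges also remains open.
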